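# BAYES' RULE DOES THE TRACKING: A SHORT PROOF OF THE MELO ORACLE INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MELO aggregates frozen predictors with recursive least-squares experts that use both forgetting and covariance inflation. Its oracle inequality compares the aggregate with the best raw predictor and with every bounded path of affine combinations. The existing proof combines an online-Newton identity with a separate log-determinant inequality for a sum of leverage scores. We replace both by one observation: in each round, an expert's excess loss is bounded by the growth of its Gaussian log-density at the comparator. This follows from Bayes' rule and the sign of one scalar derivative. A single telescoping sum then gives the tracking bound, with constants no larger than the original ones and no separate endpoint cases. The same sum also shows that, for clipped experts, the bounded-iterate assumption can be dropped at the price of different constants.

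## 1 INTRODUCTION

Regret proofs for least squares usually have two stages. The first follows the distance from the coefficients to a comparator and leaves one leverage score $z_t^\top H_t^{-1}z_t$ per round, where $H_t$ is the precision matrix. The second bounds the sum of these scores by determinants. Each change to the covariance update must be carried through both stages.

*Consensus Forgets First* (Anonymous, 2027; hereafter CFF) does this for the MELO adaptation layer. It treats forgetting, extends the argument to inflation, and revisits it for the expert that does not forget. The outcome is CFF's Theorem 1, stated formally as its Corollary A.13. Leverage scores do not appear in that result. Must they appear in its proof?

They need not. An expert's state defines a Gaussian density on coefficient vectors. Whenever the expert loses more than the comparator, Bayes' rule raises that density at the comparator. The density cannot exceed its peak, so regret can keep accumulating only if something lowers it between rounds. Forgetting, inflation and comparator movement can each do so, and their costs are the three leading terms of the theorem.

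**Findings.**

- The full oracle inequality follows from Bayes' rule, one telescoping sum for the experts, and the usual orthogonality argument for the aggregator. The complete proof is in Appendices A.3–A.6 and imports no regret bound.
- One statement covers every forgetting factor $\gamma\in(0,1]$, with or without inflation, and implies CFF's explicit bounds term by term.
- For clipped experts, the theorem holds without bounded iterates, and the cost of inflation has a square-root bound (Appendix A.7). The main proof does not use these additions.

## 2 RELATED WORK

**Tracking by least squares.** Wang et al. (2026) analyse MELO without inflation. CFF contains the only proof we know of the theorem with inflation. Yuan & Lamperski (2020) prove path-length bounds for discounted online Newton methods. Jacobsen & Cutkosky (2024) treat a discounted Vovk–Azoury–Warmuth forecaster on an unbounded domain. Xie et al. (2026) shorten that analysis by a reduction to static regret on rescaled data; their argument keeps the leverage sum and does not treat inflation. Moroshko et al. (2015) analyse a min-max forecaster with additive inflation and no forgetting. The squared-increment estimate in Appendix A.7 is the mechanism behind their drift penalty.

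**Bayesian analyses and aggregation.** Kakade & Ng (2004) bound the loss of Bayesian regression on arbitrary sequences. The closest precursor of our proof is Zhdanov & Vovk (2009), who use Gaussian experts to analyse static, clipped ridge regression. They let the noise variance cancel, obtain an identity for a weighted loss, and remove the weights by summing leverage scores. We instead set the noise level to the residual bound, which yields a mixability inequality in the sense of Vovk (2001) directly.

Evaluating Bayes' rule at one parameter value is the candidate's formula of Besag (1989). Following the weight of a moving comparator goes back to Herbster & Warmuth (1998), and Zhang et al. (2025) give a continuous fixed-share analysis. Our aggregation lemma is the Blackwell-type argument of Gaillard et al. (2014), which CFF also uses. We claim no new idea there.

## 3 THE ADAPTATION LAYER AND ITS GAUSSIAN READING

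In round $t$ the learner sees $M$ base forecasts, predicts, and observes $y_t$. Let $z_t\in\mathbb R^d$, with $d=M+1$, hold the base forecasts and a constant coordinate. For a prediction sequence $a$ and a coefficient path $u$, write

$$L_T(a)=\sum_{t=1}^T(y_t-a_t)^2,\qquad L_T(u)=\sum_{t=1}^T(y_t-z_t^\top u_t)^2,\qquad \mathcal P=\sum_{t=1}^{T-1}\|u_{t+1}-u_t\|.$$

**Least-squares experts.** An expert has parameters $\gamma\in(0,1]$, $\varepsilon\ge0$ and $\delta>0$. It starts from $w_1=0$ and $P_0=\delta^{-1}I$, predicts $z_t^\top w_t$, and updates by

$$
\begin{aligned}
Q_t&=P_{t-1}/\gamma, & s_t&=1+z_t^\top Q_tz_t, & K_t&=Q_tz_t/s_t,\\
w_{t+1}&=w_t+K_t(y_t-z_t^\top w_t), & \Sigma_t&=Q_t-s_tK_tK_t^\top, & P_t&=\Sigma_t+\varepsilon I.
\end{aligned}\tag{1}
$$

These are CFF's equations (3)–(4) with the intermediate matrices named. As in CFF's theorem, the cold start and numerical ridge of the implementation are outside the analysis.

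For a scale $\sigma>0$ used only in the proof, define the densities

$$\pi_t=\mathcal N(w_t,\sigma^2Q_t),\qquad \pi_t^+=\mathcal N(w_{t+1},\sigma^2\Sigma_t).$$

No probabilistic assumption is made about the data.

**MLpol aggregation.** The pool has $N$ forecasts $\tilde y_{t,j}$: the raw forecasts $f_1,\dots,f_M$ and the experts. MELO indexes its experts by pairs $(\gamma,c)$ and sets $\varepsilon=c(1-\gamma)/\widehat B_z^2$, where $\widehat B_z>0$ is fixed in advance. The aggregate is $\hat y_t=\sum_jp_{t,j}\tilde y_{t,j}$. Put

$$r_{t,j}=2(\hat y_t-y_t)(\hat y_t-\tilde y_{t,j}),\quad R_{t,j}=\sum_{i\le t}r_{i,j},\quad V_{t,j}=\sum_{i\le t}r_{i,j}^2,\quad b_t=\max_{i\le t,\,j}r_{i,j}^2,$$

with $b_0=0$. The weights are

$$p_{t,j}\propto\eta_{t-1,j}[R_{t-1,j}]_+,\qquad \eta_{t,j}=(1+V_{t,j}+b_t)^{-1},\tag{2}$$

and are uniform if the normaliser is zero.

## 4 GUARANTEES FOR THE ADAPTATION LAYER

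Write $h=1/(1-\gamma)$ and $h_\varepsilon=1/(\varepsilon B_z^2)$, with the convention $1/0=\infty$.

**Theorem 1** (CFF's oracle inequality; informal, see Corollary A.4). *Suppose $\|z_t\|\le B_z$, outcomes lie in $[-B,B]$, pool forecasts are clipped to $[-B,B]$, and the experts' iterates have norm at most $R$. Up to logarithmic and initialisation terms,*

$$L_T(\hat y)\le\min_{j\le M}L_T(f_j)+\Delta_{N,T},\tag{safety}$$

$$L_T(\hat y)\le L_T(u)+\frac{C_1dT}{h}+C_2(h\wedge h_\varepsilon)\mathcal P+C_3cT+\Delta_{N,T}.\tag{tracking}$$

*The second bound holds for all paths with $\|u_t\|\le R$ and all grid pairs with $h\ge2$. The overhead is $\Delta_{N,T}=O_B(\sqrt{NT\log(1+T)})$.*

The proof rests on one inequality. If $\sigma$ bounds the residual of an expert's prediction $a_t$, then for every vector $u$,

$$(y_t-a_t)^2-(y_t-z_t^\top u)^2\le2\sigma^2\log\frac{\pi_t^+(u)}{\pi_t(u)}.\tag{3}$$

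Since (3) has no remainder term, it can be summed directly. Proposition A.5 shows that Theorem 1 remains true without the hypothesis on the iterates.

## 5 WHY IT WORKS

**The predictive variance can be discarded.** The leverage score enters Bayes' rule only through the predictive variance $\sigma^2s_t\ge\sigma^2$. At a point within one standard deviation of the mean, increasing the variance of a normal density lowers its value. We may therefore replace $s_t$ by $1$, and it never appears again.

**One potential replaces two.** Up to an additive constant, $-2\sigma^2\log\pi_t(u)$ is a squared distance plus a log-determinant. CFF follows these separately and connects them through the leverage scores. Bayes' rule controls their sum directly. Table 1 records what this removes and what remains.

Table 1: The two proofs. Numbers in the middle column refer to CFF.

| Step | CFF | This paper |
|---|---|---|
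| Precision recursion | Sherman–Morrison and Newton form, (22)–(25) | Read from Bayes' rule |
| One-round bound | Gradient expansion and polarisation, Lemmas A.1 and A.6 | The same instance of Bayes' rule |
| Leverage sum | Sherman–Morrison, determinant lemma and a second telescoping sum, Lemma A.7 | Not needed |
| Cases $\varepsilon=0$ and $\gamma=1$ | Theorem A.3 and Remark A.9 | No separate argument |
| Eigenvalue, trace and movement bounds | Lemma A.4 and (21) | Essentially the same estimates |
| Aggregation | Lemma A.11 | Same potential, shorter scalar estimate |

The saving is not specific to inflation. At $\gamma=1$ and $\varepsilon=0$, with a fixed comparator, inequality (7) below gives the clipped ridge bound of Zhdanov & Vovk (2009, Corollary 1). It does so without their evaluation of the marginal likelihood, their weighted-loss identity or their determinant induction.

## 6 CONCLUSION

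The tracking half of the MELO oracle inequality follows from the evolution of one Gaussian density along the comparator path. This recovers all of CFF's explicit constants and removes the leverage sum from the proof. The argument uses squared loss and the initialisation in (1). We make no claim about other losses or about the implementation's cold start and ridge.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been machine-checked.

## A PROOFS OF THE GUARANTEES

### A.1 SETUP AND NOTATION

Write $\|x\|_A^2=x^\top Ax$ and $H_t=\Sigma_t^{-1}$, and let $\varphi_\nu$ be the density of $\mathcal N(0,\nu)$. Sums over $t<T$ start at $t=1$. The assumptions are those of CFF:

- **(B)** $\|z_t\|\le B_z$, $|y_t|\le B_y$ and $\|u_t\|\le R$ for all $t$, with positive constants.
- **(S)** $\|w_t\|\le R_w$ for all $t$. In this case put $D=B_y+B_zR_w$.

Let $a_t$ be either $z_t^\top w_t$ or its clipping to an interval $[-B,B]$ containing all outcomes. Clipping can only move a prediction towards the outcome, so under (B) and (S),

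$$|y_t-a_t|\le\min\{\sigma,\ |y_t-z_t^\top w_t|\}\tag{4}$$

holds with $\sigma=D$. For clipped predictions it also holds with $\sigma=2B$, without (S).

With $m=h\wedge T$, define

$$\Lambda=\min\{\delta+mB_z^2,\ 1/\varepsilon\},\qquad \Lambda'=\min\{\delta+mB_z^2,\ \gamma/\varepsilon+B_z^2\},\qquad \tau=\sum_{t<T}\Big(\gamma^t\delta d+B_z^2\sum_{i=0}^{t-1}\gamma^i\Big).$$

The tracking penalty is

$$\Psi=\delta R^2+D^2\Big[d\log\frac{\Lambda'}{\delta}+dT\log\frac1\gamma+\min\big\{d(T-1)\log(1+\varepsilon\Lambda'),\ \varepsilon\tau\big\}\Big]+2(R+R_w)\Lambda\mathcal P.$$

### A.2 MAP TO THE STATEMENTS IN CFF AND SECTION 4

For $2\le h<\infty$ we have $m\le h$, $\log(1/\gamma)\le2/h$ and $\tau\le h(\delta d+B_z^2T)$. Hence $\Psi$ is at most the penalty (37)–(38) of CFF's Theorem A.8, including its variant for $R_w>R$. At $\varepsilon=0$ it is at most the penalty of CFF's Theorem A.3. At $\gamma=1$ we have $\tau=(T-1)(\delta d+B_z^2T/2)$, and $\Psi$ equals the bound of CFF's Remark A.9.

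For Theorem 1, take $R_w=R$. Since $\Lambda\le(\delta+B_z^2)(h\wedge h_\varepsilon)$, and $\varepsilon h=c/\widehat B_z^2$ for finite $h$, one may use

$$C_1=2D^2,\qquad C_2=4R(\delta+B_z^2),\qquad C_3=D^2B_z^2/\widehat B_z^2.$$

The suppressed terms are $\delta R^2$, $D^2c\delta d/\widehat B_z^2$ and $D^2d\log(\Lambda'/\delta)$.

### A.3 ONE ROUND OF BAYES' RULE

**Lemma A.1** (Excess loss raises the density). *The matrices $Q_t,\Sigma_t,P_t$ are positive definite, and*

$$H_t=\gamma P_{t-1}^{-1}+z_tz_t^\top.\tag{5}$$

*Under (4), inequality (3) holds for every $u\in\mathbb R^d$.*

*Proof.* Suppose inductively that $Q_t\succ0$. Let $W\sim\pi_t$ and $Y=z_t^\top W+\sigma\xi$, where $\xi$ is an independent standard normal. Then $(W,Y)$ is a nondegenerate Gaussian vector with $\operatorname{Var}Y=\sigma^2s_t$ and $\operatorname{Cov}(W,Y)=\sigma^2s_tK_t$.

Thus $W-K_tY$ is uncorrelated with $Y$, hence independent of it, and its covariance is $\sigma^2\Sigma_t\succ0$. This gives $P_t,Q_{t+1}\succ0$, and shows that $W$ given $Y=y_t$ has density $\pi_t^+$. Factoring the joint density in both orders,

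$$\pi_t(u)\,\varphi_{\sigma^2}(y_t-z_t^\top u)=\pi_t^+(u)\,\varphi_{\sigma^2s_t}(y_t-z_t^\top w_t).\tag{6}$$

The quadratic terms in $u$ of the two exponents give (5).

The value $\varphi_\nu(x)$ decreases in $|x|$. It also decreases in $\nu$ for $\nu\ge x^2$, because $\partial_\nu\log\varphi_\nu(x)=(x^2-\nu)/(2\nu^2)$. By (4) and $s_t\ge1$,

$$\varphi_{\sigma^2s_t}(y_t-z_t^\top w_t)\le\varphi_{\sigma^2s_t}(y_t-a_t)\le\varphi_{\sigma^2}(y_t-a_t).$$

Insert this in (6) and take logarithms. □

### A.4 DYNAMIC REGRET OF ONE EXPERT

**Theorem A.2** (Tracking). *Assume (B), (S), $\gamma\in(0,1]$ and $0\le\varepsilon\le1/\delta$. Then $L_T(a)-L_T(u)\le\Psi$.*

*Proof.* **Summing.** Apply (3) at $u_t$ and sum:

$$L_T(a)-L_T(u)\le2\sigma^2\log\frac{\pi_T^+(u_T)}{\pi_1(u_1)}+2\sigma^2\sum_{t<T}\log\frac{\pi_t^+(u_t)}{\pi_{t+1}(u_{t+1})}.$$

Bound $\pi_T^+$ by its peak and write out the Gaussian densities. Since $Q_1^{-1}=\gamma\delta I$, $Q_{t+1}H_t=(I+\varepsilon H_t)/\gamma$ and $Q_{t+1}^{-1}\preceq P_t^{-1}$, we obtain

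$$L_T(a)-L_T(u)\le\delta\|u_1\|^2+\sigma^2\Big[\log\det\frac{H_T}{\delta}+dT\log\frac1\gamma+\sum_{t<T}\log\det(I+\varepsilon H_t)\Big]+\sum_{t<T}J_t,\tag{7}$$

where

$$J_t=\|u_{t+1}-w_{t+1}\|_{P_t^{-1}}^2-\|u_t-w_{t+1}\|_{H_t}^2.$$

Inequality (7) uses no assumption other than (4).

**Bounding the terms.** Take $\sigma=D$. From $P_t\succeq\Sigma_t$ and (5), induction gives

$$P_t^{-1}\preceq H_t\preceq\gamma^t\delta I+\sum_{i=1}^t\gamma^{t-i}z_iz_i^\top.\tag{8}$$

Also $P_t\succeq\varepsilon I$ for all $t\ge0$. Together with (5) and (8), this yields

$$P_t^{-1}\preceq\Lambda I,\qquad H_t\preceq\Lambda'I\quad(1\le t\le T),\qquad \sum_{t<T}\operatorname{tr}H_t\le\tau.$$

So $\log\det(H_T/\delta)\le d\log(\Lambda'/\delta)$. Each $\log\det(I+\varepsilon H_t)$ is at most $d\log(1+\varepsilon\Lambda')$ and at most $\varepsilon\operatorname{tr}H_t$. Finally, replacing $H_t$ by $P_t^{-1}$ in $J_t$ leaves a difference of squares:

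$$J_t\le(u_{t+1}-u_t)^\top P_t^{-1}(u_{t+1}+u_t-2w_{t+1})\le2(R+R_w)\Lambda\|u_{t+1}-u_t\|.\tag{9}$$

Substituting these bounds in (7) gives $\Psi$. □

### A.5 AGGREGATION

**Lemma A.3** (MLpol). *For arbitrary real forecasts and outcomes, rule (2) satisfies, for every pool member $k$,*

$$L_T(\hat y)-L_T(\tilde y_{\cdot,k})\le\Delta_k:=\sqrt{(1+V_{T,k}+b_T)\sum_{j=1}^N\big[b_T+\log(1+V_{T,j})\big]}.$$

*Proof.* Put $x_{t,j}=[R_{t,j}]_+$ and $\|x\|_t^2=\sum_j\eta_{t,j}x_j^2$. Since $\sum_jp_{t,j}r_{t,j}=0$, rule (2) makes $x_{t-1}$ orthogonal to $r_t$ for $\|\cdot\|_{t-1}$. This also holds when $x_{t-1}=0$. The rates are nonincreasing and $0\le x_{t,j}\le|x_{t-1,j}+r_{t,j}|$, so

$$\|x_t\|_t^2\le\|x_{t-1}+r_t\|_{t-1}^2=\|x_{t-1}\|_{t-1}^2+\|r_t\|_{t-1}^2.$$

Thus $\|x_T\|_T^2\le\sum_j\sum_t\eta_{t-1,j}r_{t,j}^2$. For each $j$,

$$\sum_t\eta_{t-1,j}r_{t,j}^2\le\sum_t\frac{r_{t,j}^2}{1+V_{t,j}}+b_T\sum_t(\eta_{t-1,j}-\eta_{t,j})\le\log(1+V_{T,j})+b_T,$$

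by comparison with $\int dv/(1+v)$ and because $\eta_{0,j}=1$. By convexity of the loss, the regret against $k$ is at most $R_{T,k}\le\eta_{T,k}^{-1/2}\|x_T\|_T$. □

### A.6 ORACLE INEQUALITY FOR THE POOL

**Corollary A.4** (Theorem 1, formal). *Suppose outcomes lie in $[-B,B]$, pool forecasts are clipped to $[-B,B]$, and each expert satisfies the assumptions of Theorem A.2. Let $k$ be a pool member of least loss, and let $\Psi_{\gamma,c}$ be the penalty of expert $(\gamma,c)$. For every path with $\|u_t\|\le R$,*

$$L_T(\hat y)\le\min\Big\{\min_{j\le M}L_T(f_j),\ L_T(u)+\min_{(\gamma,c)}\Psi_{\gamma,c}\Big\}+\Delta_k.$$

*With $G=8B^2$, the term $\Delta_k$ is at most CFF's overhead*

$$\Delta_{N,T}=\sqrt{(1+V_{T,k}+b_T)\sum_j\big[G^2+\log(1+V_{T,j})\big]}\le\sqrt{N\big[1+(T+1)G^2\big]\big[G^2+\log(1+TG^2)\big]}.$$

*Proof.* Apply Lemma A.3 to $k$. Its loss is at most that of each raw forecast and, by Theorem A.2, at most each $L_T(u)+\Psi_{\gamma,c}$. Clipping gives $|r_{t,j}|\le G$, so $b_T\le G^2$ and $V_{T,j}\le TG^2$. □

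By Appendix A.2, this proves CFF's Corollary A.13 and Theorem 1 in full.

### A.7 A REFINEMENT WITHOUT BOUNDED ITERATES

Different estimates of the terms in (7) remove assumption (S) and give a further bound on the cost of inflation.

**Proposition A.5** (Tracking without stability). *Assume (B) with $B_y=B$, and clip the predictions to $[-B,B]$. For all $\gamma\in(0,1]$, $\varepsilon\ge0$ and $\delta>0$,*

$$
\begin{aligned}
L_T(a)-L_T(u)\le{}&\delta R^2+4B^2\Big[d\log\Big(1+\frac{mB_z^2}{\delta}\Big)+dT\log\frac1\gamma+\min\Big\{\varepsilon\tau,\ \sqrt{\varepsilon dT(\delta d+B_z^2T)}\Big\}\Big]\\
&+2\min\big\{R\delta+mB_z(B+RB_z),\ R/\varepsilon\big\}\,\mathcal P.
\end{aligned}
$$

*Hence Theorem 1 holds without bounded iterates, with $C_1=8B^2$, $C_2=2R\delta+2B_z(B+RB_z)$ and $C_3=4B^2B_z^2/\widehat B_z^2$.*

*Proof.* Use (7) with $\sigma=2B$. The first logarithm and the entry $\varepsilon\tau$ follow from (8), which holds for every $\varepsilon\ge0$. Put $v_t=u_{t+1}-u_t$.

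**Movement, first entry.** Let $\theta_t=P_t^{-1}w_{t+1}$, so that $\theta_0=0$. The linear terms in the exponents of (6) give $H_tw_{t+1}=\gamma\theta_{t-1}+y_tz_t$. Since $P_t^{-1}=(I+\varepsilon H_t)^{-1}H_t$,

$$\theta_t=(I+\varepsilon H_t)^{-1}(\gamma\theta_{t-1}+y_tz_t).$$

The matrix factor is a contraction, so $\|\theta_t\|\le mBB_z$. The first inequality in (9), together with (8), gives $J_t\le2[R(\delta+mB_z^2)+mBB_z]\,\|v_t\|$.

**Movement, second entry.** Let $\varepsilon>0$, $x=u_t-w_{t+1}$ and $q=P_t^{-1}(x+v_t)$. Completing two squares,

$$\|x+v_t\|_{P_t^{-1}}^2=\big(2q^\top x-q^\top\Sigma_tq\big)+\big(2q^\top v_t-\varepsilon\|q\|^2\big)\le\|x\|_{H_t}^2+\|v_t\|^2/\varepsilon.$$

Hence $J_t\le\|v_t\|^2/\varepsilon\le2R\|v_t\|/\varepsilon$.

**Inflation.** For $\lambda\ge0$, Cauchy–Schwarz applied to $\int_0^\lambda dx/(1+x)$ gives $\log^2(1+\lambda)\le\lambda-\lambda/(1+\lambda)$. Summing over the eigenvalues $\lambda$ of $\varepsilon H_t$ and using (5),

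$$\sum_\lambda\log^2(1+\lambda)\le\varepsilon\big(\operatorname{tr}H_t-\operatorname{tr}P_t^{-1}\big)\le\varepsilon\big(B_z^2+\operatorname{tr}P_{t-1}^{-1}-\operatorname{tr}P_t^{-1}\big).$$

The sum over $t<T$ is at most $\varepsilon(\delta d+B_z^2T)$. Cauchy–Schwarz over these fewer than $dT$ eigenvalues gives the square-root entry.

The statement about Theorem 1 follows as in Appendices A.2 and A.6, using $R/\varepsilon=RB_z^2h_\varepsilon$. □

**Remark A.1** (Size of the inflation term). If $c\ge1$, as on CFF's deployed grid, and $\widehat B_z\le B_z$, then the constant of Appendix A.2 gives $C_3cT\ge D^2T$. That term alone bounds the expert's entire loss. Our proof does not exploit this and holds for arbitrarily small $c$. Apart from initialisation, Proposition A.5 replaces the term by $4B^2T\sqrt{d/h_\varepsilon}$, which decreases as $h^{-1/2}$ at fixed $c$. CFF's Lemma A.5 gives the same decay through a fixed-point calculation, with a factor $d$ in place of $\sqrt d$.
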